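# Paying for Composition in Records: Differentially Private Subsampled Statistics and a TopDown Approach Beyond Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A TopDown mechanism never revises a published count, so errors caused by splitting the privacy budget can accumulate. We show that the cost of composition can be paid in records instead. An analyst adaptively chooses $k$ arbitrary statistics with values in a Euclidean unit ball. Each is averaged over a Poisson sample of rate $s$ and released with unit Gaussian noise. At constant $\varepsilon$, composition allows about $1/s^2$ rounds.

For every fixed $\gamma>0$ and every $s\le k^{-\gamma}/\mathrm{polylog}(nk/\delta)$, we make all $k$ rounds $(\varepsilon,\delta)$-differentially private by secretly withholding records from the sample. Over the whole interaction, the withheld set changes by $\tilde O(s^2k)$ records in expectation. This is optimal up to logarithmic factors when $\delta\le 1/100$ and $s^2k$ lies between a large constant and the sample size. No sensitivity assumption is needed: records, and small groups of records, are charged for their influence on the actual dataset.

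As an application, we answer $k$ adaptive counting queries on $n$ records so that all answers agree exactly with one non-negative fractional table. With probability $1-\delta$ the error is $\tilde O(k^{\gamma}\sqrt{nk})$, regardless of the size of the data universe. The mechanisms are not computationally efficient.

## 1 Introduction

Statistical agencies want their private tables to be non-negative and mutually consistent. The TopDown algorithm of the US Census [1] achieves this by fixing the counts of large areas and then dividing them among smaller ones. Boninsegna and Silvestri [4] analyzed a variant, `InfTDA`, designed for origin/destination (O/D) data. They proved a maximum error of $\tilde O(\sqrt{\ell^3h})$ at level $\ell$ of a tree of depth $h$, and proposed hierarchies with unknown partitions as a direction for further work. Their analysis exposes a difficulty that is not specific to trees.

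*The Cost of Composition.* Two effects multiply in their bound. Dividing the budget among the steps makes every step noisier, and every step inherits the offset of the previous one. With $k$ steps, an argument of this type loses about $\sqrt k$ records per step and $k^{3/2}$ in total. It says nothing once $k$ exceeds $n^{2/3}$.

*Paying in Records.* An alternative is to keep the noise fixed and stop using the records that have revealed too much. If the data in use change slowly, an iterative algorithm pays only for their total movement. Individual privacy filters [12] work this way when a record's charge can be computed from that record alone. For a constrained optimization, as for most non-linear statistics, the influence of a record depends on all the others.

*The Domino Effect.* Charging actual influence creates a new leak. The presence of one record can cause a second to be removed, which changes the fate of a third, and so on. Two neighboring executions can then remain different long after the original record has left.

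We seek a mechanism with three properties.

1. (*Privacy*) The whole interaction is $(\varepsilon,\delta)$-differentially private in the worst case.
2. (*Generality*) The statistics are arbitrary bounded functions of a large subsample, chosen adaptively, and their noise does not grow with $k$.
3. (*Small Drift*) The data being analyzed change as little as possible over the interaction.

### 1.1 Our Results

Our mechanism, `Attrition`, keeps a hidden account for every small *set* of records. When a set exhausts its account, its members may no longer appear in a sample all together. Larger sets have much smaller accounts. A group is therefore broken up long before one member can noticeably affect the accounts of the others, and this stops the domino effect.

In the informal statements, $\varepsilon$ is constant, $\gamma>0$ is fixed, and $\tilde O$ hides powers of $\log(nk/\delta)$ that may depend on $\gamma$.

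**Theorem 1 (Informal version of the guarantees of `Attrition`).** *Let $S$ be a Poisson sample of rate $s\le k^{-\gamma}/\mathrm{polylog}(nk/\delta)$. An $(\varepsilon,\delta)$-differentially private mechanism answers any $k$ adaptive statistics $f_t$ with values in a unit ball by $\mathbb E f_t(S_t)+\mathcal N(0,I)$, where $S_t\subseteq S$, $S_0=S$, and*
$$\sum_{t=1}^k\mathbb E|S_t\triangle S_{t-1}|=\tilde O(s^2k).$$

The formal statements are Theorems 3 and 4. The quantity $s^2k$, which composition charges to the privacy budget, becomes a number of records. Proposition 1 gives a lower bound that matches up to logarithmic factors when $s^2k$ lies between a large constant and $sn$.

For example, take samples of expected size $1\le w\le n^{1-\gamma}$ and $\delta=1/\mathrm{poly}(n)$. Composition allows about $n^2/w^2$ rounds. Up to logarithmic factors, `Attrition` runs for $n^2/w$ rounds before its total drift reaches a small fraction of one sample.

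Theorem 1 controls which data are analyzed. It does not by itself bound $\|\mathbb Ef_t(S_t)-\mathbb Ef_t(S)\|$. Our second result shows how an iterative algorithm turns small drift into accuracy.

**Theorem 2 (Informal version of the guarantees of `AttTDA`).** *An $(\varepsilon,\delta)$-differentially private mechanism answers any $k$ adaptive counting queries so that all answers agree exactly with one non-negative fractional table of total $n$. With probability $1-\delta$, its maximum absolute error is $\tilde O(k^\gamma\sqrt{nk})$, for every finite universe.*

The formal statement is Theorem 5. An agency can thus publish flows between regions, then origin totals, then flows for an unrelated zoning chosen later, without revising any number. For $\delta=n^{-2}$, the error is $o(n)$ for $n^{1-\gamma}$ queries, whereas $2n+1$ queries force error $\Omega(n)$ (Proposition 2). On a shallow tree fixed in advance, the bound of [4] remains much smaller.

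### 1.2 Previous Work

*Composition and Subsampling.* Subsample-and-aggregate [19] and advanced composition [10] handle arbitrary statistics at rate about $k^{-1/2}$. Blanc [2] showed that subsampled queries with few possible outputs leak little about an average record. This gives generalization, but not differential privacy. The wrappers of Linder et al. [17] evaluate one black-box function with accuracy measured on subsets missing few records. Composed $k$ times, they refer to unrelated subsets missing about $\sqrt k$ records each, with no control on the movement between them.

*Individual Accounting.* Ebadi et al. [11] and Feldman and Zrnic [12] remove a record when its own budget is spent. Kaplan et al. [14] do so for the sparse vector technique. The charge in [12] is a supremum over all datasets containing the record. For an arbitrary statistic it can be of order $s^2$ for every record in every round. Per-instance privacy [21, 22] measures the loss on the actual dataset, but does not enforce a worst-case guarantee.

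The closest result to Theorem 1 is Reorder-Slice-Compute, by Cohen et al. [8], from which we take the term domino effect. Its privacy does not degrade with the number of rounds, but it discards each slice after one use. With slices of size $w$, this permits $n/w$ rounds.

We borrow three further ideas. The accounts use tree counters [7, 9]. The privacy proof reveals the accounts of all other users, in the spirit of joint differential privacy [15]. The analysis of influence uses biased Fourier expansions and random restrictions [20].

*Consistent Release.* The mechanisms of [1, 4] follow a given tree. Lebeda et al. [16] allow the tree to be refined adaptively and obtain unbiased consistent estimates, which can be negative. Mechanisms for general adaptive linear queries [13, 18] aim at accuracy alone, without requiring exact agreement with a non-negative table.

### 1.3 Structure of the Paper

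Section 2 defines the model. Section 3 studies the influence of sets of records. Section 4 presents `Attrition` and proves its privacy and utility. Section 5 gives the TopDown application. The lower bounds are proved in Appendix A.

## 2 Preliminaries

### 2.1 Differential Privacy

A *record* is a pair $(i,x_i)$ of a user index $i\in\{1,\dots,n\}$ and a value in a finite universe $\mathcal X$. A *dataset* is a set of records with distinct indices, and we often denote a record by its index. The input has $n$ records. As in [4], neighboring inputs differ in one value.

Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and conversely. An interactive mechanism is $(\varepsilon,\delta)$-differentially private (DP) if, for every analyst, its transcripts on neighboring inputs are $(\varepsilon,\delta)$-close. It suffices to consider deterministic analysts. Throughout,
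$$n,k\ge2,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le\tfrac12,\qquad \lambda=\lceil\log_2(nk/\delta)\rceil .$$

**Lemma 1 (Adaptive Gaussian Composition [6, 12]).** *Suppose that two processes emit Gaussian vectors with identity covariance, whose means $m_t$ and $m'_t$ depend on the history. If $\sum_t\|m_t-m_t'\|^2\le2\rho$ along every history, then their laws are $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-close for every $\delta'\in(0,1)$.*

### 2.2 Sampling Mechanisms

A *statistic* is any function from datasets to the unit ball of a Euclidean space. The sample $\mathrm{Sub}_s(D)$ contains each record of $D$ independently with probability $s$.

**Definition 1 (Sampling Mechanism and Drift).** Let $S_0=S\sim\mathrm{Sub}_s(D)$ be defined on an auxiliary probability space. In round $t$, a *sampling mechanism of rate $s$* receives a statistic $f_t$ and selects a random set $S_t\subseteq S$ on that space. It outputs $\mathbb Ef_t(S_t)+\mathcal N(0,I)$ with fresh noise. Its *drift* is $\sum_{t=1}^k\mathbb E|S_t\triangle S_{t-1}|$.

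These expectations refer only to the auxiliary space, so each run has its own drift. The drift bounds $\mathbb E|S\setminus S_t|$ for every $t$.

With $S_t=S$, each mean has sensitivity at most $2s$, and Lemma 1 allows about $\varepsilon^2/(s^2\log(1/\delta))$ rounds. Running much longer requires drift.

**Proposition 1 (Necessary Drift).** *Let $s\le1/2$ and $|\mathcal X|\ge2$. For every $(1,1/100)$-DP sampling mechanism of rate $s$, some input and some fixed sequence of $k$ statistics give expected drift at least*
$$\tfrac1{64}\big\lfloor\min(s^2k/1601,\;2sn)\big\rfloor .$$

## 3 Structure of Loads and Bans

Fix an integer $d\ge1$, the size of the largest set with an account, and put
$$C=(d+5)\lambda,\qquad L=2C^2,\qquad p=2Cs .$$
In this section we assume $p\le1/(4d+4)$, so that $(1-p)^{-(d+1)}\le2$. We generate the sample in two stages, as $S=T\cap H$, with independent $T\sim\mathrm{Sub}_p(D)$ and $H\sim\mathrm{Sub}_{1/(2C)}(D)$.

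*Loads.* Let $g$ map subsets of $D$ to a unit ball. For disjoint sets $R$ and $U$, let
$$\partial_Ug(R)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}g(R\cup V).$$
The *load* of $U$ measures the joint influence of its members:
$$\nu(U)=\mathbb E\big[\mathbf 1\{U\subseteq T\}\,\|\partial_Ug(T\setminus U)\|^2\big]=p^{|U|}\,\mathbb E\|\partial_Ug(T\setminus U)\|^2 .$$

Expand $g=\sum_V\hat g(V)\chi_V$ in the orthonormal basis $\chi_V(T)=\prod_{i\in V}\frac{\mathbf 1\{i\in T\}-p}{\sqrt{p(1-p)}}$, and write $\mu(V)=\|\hat g(V)\|^2$. The function $\partial_U\chi_V$ equals $(p(1-p))^{-|U|/2}\chi_{V\setminus U}$ if $U\subseteq V$, and vanishes otherwise. Parseval's identity and the bound $\|\partial_Ug\|\le2^{|U|}$ give
$$\nu(U)=(1-p)^{-|U|}\sum_{V\supseteq U}\mu(V),\qquad \nu(U)\le(4p)^{|U|}.\tag{1}$$

The next lemma shows that the effect of a record $j$ on the load of $U$ is governed by the load of $U+j=U\cup\{j\}$.

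**Lemma 2 (Effect of One Record).** *Let $g$ be defined on the subsets of $D^+=D+j$, where $j\notin D$. Let $\nu^+$ be its loads on $D^+$, and $\nu$ the loads of its restriction to $D$. The means of $g$ under $\mathrm{Sub}_p(D^+)$ and $\mathrm{Sub}_p(D)$ are at squared distance at most $p\,\nu^+(\{j\})$. For $U\subseteq D$,*
$$|\nu^+(U)-\nu(U)|\le\sqrt{8p\,\nu^+(U)\,\nu^+(U+j)}+\nu^+(U+j).$$

*Proof.* The means differ by $p\,\mathbb E\,\partial_{\{j\}}g(T)$, so the first claim follows from Jensen's inequality.

Let $R\sim\mathrm{Sub}_p(D\setminus U)$. Since $\partial_Ug(R+j)=\partial_Ug(R)+\partial_{U+j}g(R)$, conditioning on whether $j$ is sampled gives
$$\nu^+(U)-\nu(U)=p^{|U|+1}\,\mathbb E\big[2\langle\partial_Ug(R),\partial_{U+j}g(R)\rangle+\|\partial_{U+j}g(R)\|^2\big].$$
By Cauchy–Schwarz, its absolute value is at most $2\sqrt{p\,\nu(U)\nu^+(U+j)}+\nu^+(U+j)$. The same conditioning gives $\nu^+(U)\ge(1-p)\nu(U)\ge\nu(U)/2$. ∎

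*Bans.* Let $\mathcal B$ be a family of *banned* subsets of $D$, of sizes between $1$ and $d$. To *clean* a set $R$, scan it in order of user index. Keep each record unless, together with those already kept, it completes a banned set. Call the result $\mathrm{cl}(R)$. For a statistic $f$, we consider
$$g(R)=\mathbb E_H\,f(\mathrm{cl}(R)\cap H).\tag{2}$$

**Lemma 3 (Load of a Banned Set).** *If $U\in\mathcal B$, the loads of (2) satisfy*
$$\nu(U)\le2^{|U|+1}p\sum_{\emptyset\ne V\subsetneq U}\nu(V).$$

*Proof.* Let $R$ be disjoint from $U$. The cleaning of $R\cup U$ rejects some $i\in U$, and a rejected record has no effect on the scan. By Möbius inversion,
$$0=g(R\cup U)-g\big(R\cup (U\setminus\{i\})\big)=\sum_{V:\,i\in V\subseteq U}\partial_Vg(R).$$
Hence $\|\partial_Ug(R)\|^2\le2^{|U|}\sum_{\emptyset\ne V\subsetneq U}\|\partial_Vg(R)\|^2$.

Take $R=T\setminus U$. The sample misses $U\setminus V$ with probability at least $1/2$, so $\mathbb E\|\partial_Vg(T\setminus U)\|^2\le2\,\mathbb E\|\partial_Vg(T\setminus V)\|^2$. Multiplying by $p^{|U|}\le p\cdot p^{|V|}$ completes the proof. ∎

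*Blocks.* Two records *conflict* if they lie in a common banned set. We call $\mathcal B$ *sparse* if each record conflicts with at most $1/(12p)$ others.

Generate $T$ as a uniformly random subset of $T^*\sim\mathrm{Sub}_{2p}(D)$. The *blocks* are the connected components of the conflict graph induced on $T^*$. Every banned subset of $T^*$ lies in one block, so cleaning acts on each block separately.

**Lemma 4 (Small Blocks and Low Degree).** *Suppose that $\mathcal B$ is sparse. Except with probability $n2^{-C}$, every block has at most $C$ records. For every statistic $f$, the function (2) satisfies*
$$\sum_{|V|\ge L}\mu(V)\le\frac1{2kn^d}.$$

*Proof.* In a graph of maximum degree $\Delta$, a vertex lies in at most $(e\Delta)^C$ connected sets of size $C$ [5]. So a block larger than $C$ exists with probability at most $n(e/(12p))^C(2p)^C\le n2^{-C}$.

Fix $T^*$ with no such block. Let $\mu^*$ be the Fourier weights of $g$ on the subsets of $T^*$, under the uniform measure. Whatever $T$ is, a block contributes nothing to $\mathrm{cl}(T)\cap H$ with probability at least $(1-\frac1{2C})^C\ge\frac12$. We can therefore generate its contribution by first erasing it with probability exactly $1/2$, and otherwise drawing from the remaining law.

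This writes $g$ as an average of functions $g_{\mathcal J}$, where $\mathcal J$ is the random set of surviving blocks. Each $g_{\mathcal J}$ takes values in the unit ball and depends only on the blocks in $\mathcal J$. A set $V$ meets at least $|V|/C$ blocks, and $\hat g_{\mathcal J}(V)=0$ unless all of them survive. By Cauchy–Schwarz,
$$\mu^*(V)\le2^{-|V|/C}\,\mathbb E_{\mathcal J}\|\hat g_{\mathcal J}(V)\|^2 .$$
Summing over $V$ and including the exceptional sets $T^*$, we obtain
$$\mathbb E_{T^*}\sum_{|V|\ge L/2}\mu^*(V)\le(n+1)2^{-C}.\tag{3}$$

To return to $\mu$, evaluate $\sum_U\omega^{|U|}\nu(U)$ by (1) in two ways: directly, and conditionally on $T^*$, where the bias is $1/2$. With $z=1+2\omega$ and $\beta=1/(2-2p)\in[\frac12,1]$, this gives the polynomial identity
$$\sum_V(1-\beta+\beta z)^{|V|}\mu(V)=\mathbb E_{T^*}\sum_Vz^{|V|}\mu^*(V).$$
Comparing coefficients, the left side of (3) equals $\sum_V\Pr[\mathrm{Bin}(|V|,\beta)\ge L/2]\,\mu(V)$. This probability is at least $1/2$ when $|V|\ge L$. Thus $\sum_{|V|\ge L}\mu(V)\le4n2^{-C}$, and $2^C\ge8kn^{d+1}$ finishes the proof. ∎

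## 4 The Attrition Algorithm

### 4.1 `Attrition`: Accounts for Sets of Records

Define
$$\rho=\frac{\varepsilon^2}{25C},\qquad m=\frac{4000\,dC^3L^d}{\rho},\qquad \kappa=\frac{m^{-2^d}}{2C}.$$
For fixed $d$, the quantity $1/\kappa$ is polynomial in $\lambda/\varepsilon$. From now on we assume
$$0<s\le\kappa\,k^{-1/(d+2)},\tag{4}$$
that is, $p\le m^{-2^d}k^{-1/(d+2)}$. This implies the assumption of Section 3. The account of a set of size $u$ has threshold
$$\theta_u=\frac{\rho}{5p}\,m^{1-2^{u-1}},\qquad 1\le u\le d+1,$$
where $\theta_{d+1}$ is used only in the analysis. The thresholds decrease with $u$, and for $u\le d$,
$$\frac{\theta_1\theta_{u+1}}{\theta_u^2}=\frac1m,\qquad \frac{p\,\theta_1}{\theta_u}\le\frac1m,\qquad \theta_{d+1}\ge\max\{1,\,k(4p)^{d+1}\}.\tag{5}$$
For the last inequality, (4) gives $\theta_{d+1}\ge\frac{\rho m}5k^{1/(d+2)}\ge4^{d+1}k^{1/(d+2)}\ge k(4p)^{d+1}$.

**Algorithm 1: `Attrition`**

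*Input: a dataset $D$ of at most $n$ records. Below, $U$ ranges over the subsets of $D$ of sizes $1,\dots,d$.*

1. Set $\mathcal B\gets\emptyset$ and $c_0(U)\gets0$.
2. For each $U$ and each dyadic interval $I\subseteq\{1,\dots,k\}$, draw an independent Gaussian $Z_I(U)$ with mean zero and standard deviation $\theta_{|U|}/(2C)$.
3. For $t=1,\dots,k$:
   - (a) Receive $f_t$. With the current $\mathcal B$, let $S_t=\mathrm{cl}(T)\cap H$ and define $g_t$ by (2).
   - (b) Output $\mathbb Ef_t(S_t)+\mathcal N(0,I)$.
   - (c) Set $c_t(U)\gets c_{t-1}(U)+\nu_t(U)$, where $\nu_t$ are the loads of $g_t$.
   - (d) Let $z_t(U)$ be the sum of $Z_I(U)$ over the dyadic decomposition of $\{1,\dots,t\}$, clipped to $[-\theta_{|U|},\theta_{|U|}]$.
   - (e) Add to $\mathcal B$ every $U$ with $c_t(U)+z_t(U)\ge2\theta_{|U|}$.

Only step (b) is visible to the analyst. The sets $T$ and $H$ are never drawn: they only define expectations. Because of the clipping, a banned set has $c_t(U)\ge\theta_{|U|}$, and every set with $c_t(U)\ge3\theta_{|U|}$ is banned. For $d=1$ the algorithm simply deletes records, and it already improves the admissible rate from about $k^{-1/2}$ to about $k^{-1/3}$.

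In the analysis we also write $c_t(U)=\sum_{\tau\le t}\nu_\tau(U)$ for $|U|=d+1$.

**Lemma 5 (Invariants).** *In every run, $\mathcal B$ remains sparse. For every round $t$, size $1\le u\le d+1$ and record $j$,*
$$\max_{|U|=u}c_t(U)\le5\theta_u,\qquad \sum_{U\ni j,\ |U|=u}c_t(U)\le11L^d\theta_1 .$$

*Proof.* For $u=d+1$, the first bound follows from (1) and (5). For $u\le d$ we use induction on $u$. Each load is at most $1\le\theta_u$, so the rounds that begin with $U$ unbanned contribute at most $4\theta_u$. By Lemma 3, the remaining rounds contribute nothing if $u=1$. Otherwise they contribute at most
$$2^{u+1}p\cdot2^u\cdot5\theta_1\le\frac{10\cdot4^d}{m}\,\theta_u\le\theta_u .$$

We prove the other claims by induction on $t$. Suppose that the families used in rounds $1,\dots,t$ are sparse. By (1) and Lemma 4, each of these rounds $\tau$ satisfies
$$\sum_{U\ni j,\ |U|=u}\nu_\tau(U)\le2\sum_{V\ni j}|V|^d\mu_\tau(V)\le2L^d\nu_\tau(\{j\})+\frac1k .$$
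The sum over $\tau$ is at most $10L^d\theta_1+1\le11L^d\theta_1$.

After round $t$, the record $j$ therefore lies in at most $11L^d\theta_1/\theta_u\le11L^d/(pm)$ banned sets of size $u\le d$. It conflicts with at most $11d^2L^d/(pm)\le1/(12p)$ records, so the next family is sparse. ∎

### 4.2 Privacy and Utility

By Lemma 5, a record spreads a load of about $\theta_1$ over the sets of size $u+1$, in pieces no larger than about $\theta_{u+1}$. Its effect on the accounts of size $u$ then has squared norm about $\theta_1\theta_{u+1}=\theta_u^2/m$. The noise in those accounts hides an effect of this size.

**Theorem 3 (Privacy of `Attrition`).** *Under (4), `Attrition` is $(\varepsilon,\delta)$-DP for $k$ adaptively chosen statistics.*

*Proof.* Put $\delta'=\delta/100$ and fix the analyst. We first compare a dataset $D$ of $n-1$ records with $D^+=D+j$. A superscript $+$ refers to the run on $D^+$.

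*Removing the clipping.* There are at most $C$ dyadic lengths. Before clipping, $z_t(U)$ thus has variance at most $\theta_{|U|}^2/(4C)$. There are at most $n^d$ accounts, so clipping ever occurs with probability at most $2kn^de^{-2C}\le\delta'$. We analyze the algorithm without clipping and account for this difference at the end.

*The extended transcript.* In addition to the answers, reveal two kinds of information.

- At the start, reveal all $Z_I(U)$ with $j\in U$. In the run on $D$, these are dummy variables with the same law.
- When a dyadic interval $I$ ends, reveal the run's total load of $U$ over $I$ plus $Z_I(U)$, for every account $U\subseteq D$.

Let $P$ and $P^+$ be the laws of this transcript on the two datasets.

A history determines the state of both runs. Bans of subsets of $D$ depend only on the revealed sums, so they agree in the two runs. The cleaning of a subset of $D$ depends only on those bans. Hence $g_t$ is the restriction of $g_t^+$, and Lemma 2 applies. Given the history, the values revealed in the next round are independent Gaussians, with the same variances under $P$ and $P^+$.

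Call a history *good* if the noise values it implies for the run on $D^+$ satisfy $|z^+_\tau(U)|\le\theta_{|U|}$ for all accounts and all rounds so far. If the history is good after round $t-1$, that run coincides with a clipped run, and Lemma 5 applies to $c^+_t$.

*The shift of the means.* Consider such a history. By Lemma 2, the squared differences between the means of the first $t$ answers sum to at most
$$p\,c_t^+(\{j\})\le5p\theta_1=\rho .$$

For $U\subseteq D$ of size $u\le d$, let $\Gamma(U)=\sum_{\tau\le t}|\nu_\tau^+(U)-\nu_\tau(U)|$. Lemma 2 and Cauchy–Schwarz over the rounds give
$$\Gamma(U)\le\sqrt{8p\,c_t^+(U)\,c_t^+(U+j)}+c_t^+(U+j).$$
The first bound of Lemma 5 yields $\Gamma(U)^2\le(80p\theta_u+10\theta_{u+1})\,c_t^+(U+j)$. The second bound and (5) then give
$$\sum_U\frac{\Gamma(U)^2}{\theta_{|U|}^2}\le\sum_{u=1}^d11L^d\left(\frac{80p\theta_1}{\theta_u}+\frac{10\theta_1\theta_{u+1}}{\theta_u^2}\right)\le\frac{990\,dL^d}{m}.$$
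Dyadic intervals of one length are disjoint. So the squared shifts of the sums revealed for $U$ add up to at most $C\,\Gamma(U)^2$. After division by the variances $\theta_{|U|}^2/(4C^2)$, all accounts together contribute at most $3960\,dC^3L^d/m\le\rho$.

*Conclusion.* Let $P^\circ$ follow the transitions of $P$ while the history is good, and those of $P^+$ afterwards. Along every history, the normalized squared shifts between $P^\circ$ and $P^+$ sum to at most $2\rho$. Since $\ln(1/\delta')\le C$, Lemma 1 shows that these laws are $(\varepsilon/2,\delta')$-close.

A history fails to be good with probability at most $\delta'$ under $P^+$, and hence at most $3\delta'$ under $P^\circ$. Therefore $P$ and $P^\circ$ are within $3\delta'$ in total variation. Restoring the clipping changes each run by at most $\delta'$. The real transcripts on $D$ and $D^+$ are thus $(\varepsilon/2,9\delta')$-close.

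Two neighboring inputs share a dataset of $n-1$ records. Applying the bound twice shows that their transcripts are $(\varepsilon,24\delta')$-close. ∎

For a random vector $X$, write $\mathrm{Var}\,X=\mathbb E\|X-\mathbb EX\|^2$.

**Theorem 4 (Utility of `Attrition`).** *Under (4), `Attrition` is a sampling mechanism of rate $s$, and every run has the following properties.*

1. *Its drift is at most*
$$\frac{4000\,C^4s^2}{\varepsilon^2}\,v,\qquad\text{where}\quad v=1+\sum_{t=1}^k\mathrm{Var}\,f_t(S_t)\le k+1 .$$
2. *If every record $i$ satisfies $s^2\sum_t\mathbb E\|f_t(S\cup\{i\})-f_t(S\setminus\{i\})\|^2\le\kappa$, then $S_t=S$ in all rounds.*

*Proof.* Since $g_t(T)$ is a conditional expectation of $f_t(S_t)$, we have $\sum_{V\ne\emptyset}\mu_t(V)\le\mathrm{Var}\,f_t(S_t)$. For $1\le u\le d$, equation (1) and Lemma 4 give
$$\sum_{|U|=u}\nu_t(U)\le2\sum_V|V|^u\mu_t(V)\le2L^u\,\mathrm{Var}\,f_t(S_t)+\frac1k .$$
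So at most $2L^uv/\theta_u$ sets of size $u$ are ever banned.

Insert the bans one at a time. Banning a set $U$ of size $u$ changes $\mathrm{cl}(T)$ only if $U\subseteq T$. The change is confined to the component of $U$ in the final conflict graph induced on $T$. Counting paths that leave $U$, the conditional expected size of this component is at most $u\sum_{r\ge0}12^{-r}\le2u$. Each changed record belongs to $H$ with probability $1/(2C)$. The drift is therefore at most
$$\sum_{u=1}^d\frac{2L^uv}{\theta_u}\cdot p^u\cdot\frac{2u}{2C}=\frac{2v}C\sum_{u=1}^d\frac{u(pL)^u}{\theta_u}.$$
For $u\ge2$, (5) and $pL\le1$ give $(pL)^u/\theta_u\le(pL/\theta_1)(L/m)$. As $d^2L\le m$, the drift is at most $4vpL/(C\theta_1)$, which equals the claimed bound.

For the second claim, suppose that no ban has been issued before round $t$. By Jensen's inequality,
$$\nu_t(\{i\})\le\frac{s^2}p\,\mathbb E\|f_t(S\cup\{i\})-f_t(S\setminus\{i\})\|^2 ,$$
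and the same holds in the earlier rounds. By (1), $\nu_\tau(U)\le2\nu_\tau(\{i\})$ for $i\in U$. Every account is thus at most $2\kappa/p<\theta_d$, and round $t$ issues no ban either. ∎

Theorem 1 follows by choosing $d\ge1$ with $d+2\ge1/\gamma$.

## 5 A TopDown Algorithm Beyond Trees

A *table* is a vector $y\in\mathbb R_{\ge0}^{\mathcal X}$ of total $n$. Let $x$ be the histogram of the input. A *query* is a function $q:\mathcal X\to[0,1]$, with value $q(y)=\sum_{\alpha\in\mathcal X}q(\alpha)y_\alpha$. A mechanism is *consistent* if, in every run, some table reproduces all its answers exactly.

### 5.1 Distance from the Feasible Tables

Let $F$ be the compact convex set of tables that reproduce the answers given so far. A table $y$ *covers* a vector $\mathbf z\in\mathbb R^D_{\ge0}$ of record weights if $\sum_{i:x_i=\alpha}z_i\le y_\alpha$ for every $\alpha\in\mathcal X$. The vectors covered by some table in $F$ form a compact convex set. Let $\Pi$ be the Euclidean projection onto it, and define
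$$\Phi_F(\mathbf w)=\|\mathbf w-\Pi\mathbf w\|^2,\qquad \mathbf w\in\mathbb R^D_{\ge0}.$$
This function is convex, with gradient $2(\mathbf w-\Pi\mathbf w)$. It takes the place of the offset in the analysis of [4].

For a new query $q$, let $F_a=\{y\in F:q(y)=a\}$. The answers preferred by $\mathbf w$ form the non-empty compact interval
$$I(\mathbf w)=\{q(y):y\in F\text{ covers }\Pi\mathbf w\}.$$
A record of weight zero also has weight zero in $\Pi\mathbf w$. So $I(\mathbf w)$ depends only on the records of positive weight. Define
$$A_a^-=\{\mathbf w:\min I(\mathbf w)\le a\},\qquad A_a^+=\{\mathbf w:\max I(\mathbf w)\ge a\}.$$
These sets cover the orthant. They are closed because $\Pi$ is continuous and $F$ is compact.

**Lemma 6 (Growth of the Distance).**

1. *If $\mathbf w$ and $\mathbf w'$ agree wherever both are positive, then $\Phi_F(\mathbf w')\le\Phi_F(\mathbf w)+\|\mathbf w-\mathbf w'\|^2$.*
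2. *If $A_a^-$ and $A_a^+$ are non-empty, then*
$$\Phi_{F_a}(\mathbf w)\le\Phi_F(\mathbf w)+\mathrm{dist}(\mathbf w,A_a^-)^2+\mathrm{dist}(\mathbf w,A_a^+)^2 .$$

*Proof.* For the first claim, set $\Pi\mathbf w$ to zero outside the common support. The result is still covered, and its squared distance from $\mathbf w'$ obeys the bound.

For the second claim, suppose by symmetry that $\mathbf w\in A_a^-$, and let $\mathbf w'$ be a nearest point of $A_a^+$. The points before $\mathbf w'$ on the segment from $\mathbf w$ lie outside $A_a^+$, and hence in the closed set $A_a^-$. So $\mathbf w'$ lies in both sets, which means $a\in I(\mathbf w')$. A table of $F_a$ therefore covers $\Pi\mathbf w'$, and
$$\Phi_{F_a}(\mathbf w)\le\|\mathbf w-\Pi\mathbf w'\|^2=\Phi_F(\mathbf w')+\langle\nabla\Phi_F(\mathbf w'),\mathbf w-\mathbf w'\rangle+\|\mathbf w-\mathbf w'\|^2 .$$
By convexity, the first two terms sum to at most $\Phi_F(\mathbf w)$. ∎

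We evaluate $\Phi_F$ at random weights. Let $\xi_i$ be independent standard exponential variables. For round $\tau$ of `Attrition`, define the vector $W_\tau$ by
$$W_{\tau,i}=\mathbf 1\{i\in S_\tau\}\,\xi_i/s .$$
Then
$$\mathbb EW_0=\mathbf 1,\qquad\mathbb E\|W_\tau\|^2\le\frac{2n}s,\qquad\mathbb E\|W_\tau-W_{\tau'}\|^2=\frac2{s^2}\,\mathbb E|S_\tau\triangle S_{\tau'}|.\tag{6}$$
Bans make the coordinates dependent, but they preserve concentration.

**Lemma 7 (Concentration).** *In every round, every $1$-Lipschitz real function $\psi$ satisfies $\mathrm{Var}\,\psi(W_\tau)\le\sigma^2:=22C/s^2$.*

*Proof.* Given $T$, the coordinates in $\mathrm{cl}(T)$ are independent copies of $(\xi-\ln(2C))_+/s$, and the others vanish. A product of standard exponential laws has Poincaré constant at most $4$ [3]. Hence $\mathrm{Var}(\psi\mid T)\le4/s^2$.

Let $G(T)=\mathbb E[\psi\mid T]$. The Efron–Stein inequality gives
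$$\mathrm{Var}\,G\le\tfrac12\,\mathbb E\sum_{i\in T^*}\big(G(T\cup\{i\})-G(T\setminus\{i\})\big)^2\le2\,\mathbb E\sum_B|B|\big(G(T)-G(T\setminus B)\big)^2,$$
where $B$ ranges over the blocks. The second step compares both terms with $G(T\setminus B)$ for the block $B$ containing $i$.

Fix $T^*$ and $T$, and suppose that all blocks have size at most $C$. The value $G(T\setminus B)$ is the mean of $\psi$ given that the weights in $B$ vanish. This event has probability at least $1/2$. So $(G(T)-G(T\setminus B))^2$ is at most twice the variance of the conditional mean of $\psi$ given the weights in $B$. The blocks are independent, so these variances sum to at most $4/s^2$. This case contributes at most $16C/s^2$.

In all cases $|G(T)-G(T\setminus B)|\le|B|/s$. By Lemma 4, the remaining case contributes at most $2n^4 2^{-C}/s^2\le2/s^2$. The law of total variance concludes the proof. ∎

### 5.2 `AttTDA`: TopDown with Attrition

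The algorithm answers each query with an approximate median of the preferred answers. Let
$$J=\lceil\log_2(2n)\rceil,\qquad M=\lceil32\ln(2kJ/\delta)\rceil,\qquad K=kJM .$$
It uses one instance of `Attrition` with $K$ rounds, with $d\ge1$ such that $d+2\ge1/\gamma$, and with $s=\kappa K^{-1/(d+2)}$. Here $C$ and $\kappa$ are computed with $K$ in place of $k$.

**Algorithm 2: `AttTDA`**

1. Let $F$ be the set of all tables.
2. For each query $q$:
   - (a) Start from the interval $q(F)$.
   - (b) Repeat $J$ times. Let $a$ be the midpoint of the current interval. Define $f(R)=\Pr[\min I(\mathbf w)\le a]$, where $\mathbf w$ gives the records of $R$ independent exponential weights of mean $1/s$. Submit $f$ to `Attrition` $M$ times. Keep the lower half if the average answer is at least $1/2$, and the upper half otherwise.
   - (c) Output the endpoint $a$ of the final interval that is nearer to the center of $q(F)$. Set $F\gets F_a$.

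**Theorem 5 (Privacy and Utility of `AttTDA`).** *For every $\gamma>0$ there is a constant $b_\gamma$ such that the following holds. `AttTDA` is consistent and $(\varepsilon,\delta)$-DP. For every input and every analyst asking $k$ queries, with probability at least $1-\delta$, some table $y$ reproduces all the answers and satisfies*
$$\tfrac12\|y-x\|_1\le k^\gamma\sqrt{nk}\,(\lambda/\varepsilon)^{b_\gamma}.$$
*On this event, the same bound holds for the absolute error of every answer.*

*Proof.* Every answer lies in $q(F)$, so $F$ is never empty. The submitted statistics depend only on the queries and on earlier outputs of `Attrition`. Privacy follows from Theorem 3 and post-processing.

For utility we may assume $sn\ge1$, since otherwise the bound exceeds $n$ for a suitable $b_\gamma$. Each of the $kJ$ averages has noise $\mathcal N(0,1/M)$. With probability at least $1-\delta$, all these noises are at most $1/4$ in absolute value. Fix such a run. The remaining probabilities and expectations refer to the random weights.

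Let $\Psi_t=\mathbb E\,\Phi_F(W_\tau)$, where $F$ and $\tau$ take their values after query $t$. Let $\eta_t$ be the drift incurred during that query, and $\eta=\sum_t\eta_t$.

*The initial value.* Let $\Sigma=\sum_iW_{0,i}$. The vector $\min(1,n/\Sigma)\,W_0$ is covered by a table. Using independence and the moments $\mathbb EW_{0,i}^2=2/s$ and $\mathbb EW_{0,i}^4=24/s^3$,
$$\Psi_0\le\frac{\mathbb E\big[\|W_0\|^2(\Sigma-n)^2\big]}{n^2}\le\frac{26n/s^3+4n^2/s^2}{n^2}\le\frac{30}{s^2}.$$

*Locating a median.* Consider query $t$. Call a value $a$ *high* if $\Pr[\min I(W_\tau)\le a]\ge1/4$ in some round $\tau$ of this query. Call it *low* if $\Pr[\min I(W_\tau)\ge a]\ge1/4$ in some such round.

The upper endpoint of $q(F)$ is high and the lower endpoint is low. Each bisection preserves this, by the bound on the noise. The high values and the low values form two closed sets that cover the line. So the final interval contains a value $a^*$ that is both high and low.

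*The cost of committing to $a^*$.* The function $\psi=\mathrm{dist}(\cdot,A^-_{a^*})$ is $1$-Lipschitz. For some round $\tau$, it vanishes at $W_\tau$ with probability at least $1/4$. Cauchy–Schwarz gives $(\mathbb E\psi)^2\le\frac34\mathbb E\psi^2$, so $\mathbb E\psi(W_\tau)^2\le4\sigma^2$ by Lemma 7.

Let $W$ be the weights in the last round of the query. By (6), $\mathbb E\psi(W)^2\le8\sigma^2+4\eta_t/s^2$. The same holds for the distance to $A^+_{a^*}$. The first part of Lemma 6 gives $\mathbb E\,\Phi_F(W)\le\Psi_{t-1}+2\eta_t/s^2$. The second part then gives
$$\mathbb E\,\Phi_{F_{a^*}}(W)\le\Psi_{t-1}+16\sigma^2+10\eta_t/s^2 .$$

*Rounding.* The output has the form $a=(1-\zeta)a^*+\zeta a_0$, where $a_0$ is the endpoint of $q(F)$ in the opposite half and $0\le\zeta\le2^{1-J}\le1/n$. Suppose that a table of $F_{a^*}$ covers $\mathbf z$. Mixing it with a table of $F_{a_0}$ gives a table of $F_a$ that covers $(1-\zeta)\mathbf z$. By convexity of the squared norm,
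$$\Phi_{F_a}(W)\le\Phi_{F_{a^*}}(W)+\|W\|^2/n .$$
With (6), we obtain $\Psi_t\le\Psi_{t-1}+17\sigma^2+10\eta_t/s^2$.

*Conclusion.* For the final set $F$, Jensen's inequality and the first part of Lemma 6 give
$$\Phi_F(\mathbf 1)\le\mathbb E\,\Phi_F(W_0)\le\Psi_k+\frac{2\eta}{s^2}\le\frac{30}{s^2}+17k\sigma^2+\frac{12\eta}{s^2}.$$
Theorem 4 gives $\eta/s^2=O(C^4K/\varepsilon^2)$. Moreover, $K=O(k\lambda^2)$, $C=O_\gamma(\lambda)$, and $1/s\le K^{1/(d+2)}/\kappa$. Hence $\Phi_F(\mathbf 1)\le k^{1+2\gamma}(\lambda/\varepsilon)^{2b_\gamma}$ for a suitable $b_\gamma$.

Let $y\in F$ cover $\mathbf z=\Pi\mathbf 1$. Since $x$ and $y$ have equal totals,
$$\tfrac12\|y-x\|_1=\sum_\alpha(x_\alpha-y_\alpha)_+\le\sum_i(1-z_i)_+\le\sqrt{n\,\Phi_F(\mathbf 1)} .$$
Finally, $|q(y)-q(x)|\le\frac12\|y-x\|_1$ for every query $q$. ∎

## 6 Conclusion and Future Directions

For arbitrary bounded statistics at sampling rates satisfying (4), records can be charged for their actual influence while worst-case privacy is preserved. At constant $\varepsilon$, the resulting drift is optimal up to logarithmic factors in the range of Proposition 1. This lets a TopDown approach work with arbitrary adaptive queries over any finite universe.

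Three questions remain open here. First, the thresholds decrease doubly exponentially with the size of the set, which is why we require $s\le k^{-\gamma}/\mathrm{polylog}$. We do not know whether a polylogarithmic rate suffices. Second, our algorithms compute exact expectations over all subsamples and optimize over tables on the whole universe, so efficient versions for natural classes of statistics would be valuable. Third, the analysis of `AttTDA` relies on convexity and does not give integer tables.

## A Additional Proofs

*Proof of Proposition 1.* Give the users independent uniform values $x_i\in\{-1,1\}$. Let $N=\lfloor1/(2s)\rfloor\ge1/(4s)$ and $r=\lceil1600/s^2\rceil$. Form $\min(\lfloor k/r\rfloor,\lfloor n/N\rfloor)$ disjoint groups of $N$ users. For each group, submit the following statistic $r$ times: it equals $x_i\mathbf e_i$ if $i$ is the only member of the group in the sample, and zero otherwise. Submit the zero statistic in any remaining rounds.

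Fix a user $i$ in one of the groups, and let $\eta_i=\sum_t\Pr[i\in S_t\triangle S_{t-1}]$ be its share of the drift. It is the only member of its group in $S$ with probability at least $s/2$. Since $S_t\subseteq S$, it is the only member in $S_t$ with probability at least $s/2-\eta_i$.

Guess $x_i$ by the sign of coordinate $i$ of the sum of the group's $r$ answers. The noise in this coordinate is $\mathcal N(0,r)$. By Chebyshev's inequality, its absolute value is below $rs/4$ with probability at least $0.99$. The guess is correct whenever this happens and $\eta_i\le s/4$.

Privacy limits the probability of a correct guess to $(e+0.01)/(e+1)<0.74$. So $\eta_i>s/4$ with probability at least $1/4$, and the expectation of $\eta_i$ is at least $s/16$. Each group contributes at least $Ns/16\ge1/64$ to the expected drift. Since $r\le1601/s^2$ and $N\le1/(2s)$, the bound holds on average over the values, and hence for some input. ∎

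**Proposition 2 (Limit of Consistent Release).** *Let $|\mathcal X|\ge2n$. For every consistent $(1,1/(2n))$-DP mechanism, there are an input and a sequence of $2n+1$ counting queries on which the expected maximum error is at least $n/8$.*

*Proof.* Partition $\mathcal X$ into non-empty cells $X_{i,0}$ and $X_{i,1}$, for $i=1,\dots,n$. Draw independent uniform bits $b_i$, and give user $i$ a fixed value in $X_{i,b_i}$. First ask for the counts of the $2n$ cells. The answers $y_{i,b}$ lie in $[0,n]$ and sum to $n$. Applying privacy to a flip of $b_i$ gives
$$\mathbb E\,y_{i,b_i}\le e\,\mathbb E\,y_{i,1-b_i}+\tfrac12 .$$
For $Y=\sum_iy_{i,b_i}$, it follows that $\mathbb EY\le e(n-\mathbb EY)+n/2$, and so $\mathbb EY\le7n/8$.

Fix bits for which this last inequality holds, and let the final query count $\bigcup_iX_{i,b_i}$. Its true value is $n$, while consistency forces the answer $Y$. ∎
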